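\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\dist}{dist}

\title{Reverse-convex approximations of nonlinear programs\\
with an asymptotically optimal number of constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bunin showed that a factorable nonlinear program can be approximated to any precision $\epsilon$ by a reverse-convex programming (RCP) problem, using on the order of $1/\epsilon$ concave constraints per factor. It is proven here that every Lipschitz program in $n_y$ bounded variables, factorable or not, has such an approximation with $n_y\log_2(1/\epsilon)+O(\log\log(1/\epsilon))$ constraints in total. Both the leading constant and the order of the second term are best possible. For Lipschitz gradients the optimal leading term is halved. The approximations can be chosen smooth and regular, and the number of active sets to be enumerated is optimal up to a polylogarithmic factor. If only one constraint may be nonlinear, the optimal size for Lipschitz programs is given by the logarithm to the base of the golden ratio.
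\end{abstract}

\section{Introduction}

The subject of this paper is the nonlinear programming (NLP) problem
\begin{equation}\label{eq:nlp}
\begin{array}{rl}
\mathop{\rm minimize}\limits_{y\in[0,1]^{n_y}} & f(y)\\
\text{subject to} & F_i(y)\le 0,\quad i=1,\dots,q,
\end{array}
\end{equation}
in which equalities have been split and bounded variables rescaled. Its feasible domain $\Y$ is taken to be nonempty, and $y^*$ is a global minimum. The problem is \emph{factorable} if each of its functions is a sum of products of univariate factors.

In extended reverse-convex programming \cite{Bunin}, one replaces (\ref{eq:nlp}) by an RCP problem
\begin{equation}\label{eq:rcp}
\begin{array}{rl}
\mathop{\rm minimize}\limits_{x\in\R^n} & c^Tx\\
\text{subject to} & g_i(x)\le 0,\quad i=1,\dots,n_g\\
& Cx=d,
\end{array}
\end{equation}
where every $g_i:\R^n\to\R$ is concave and $C$ has full row rank $n_C$. Following Ueing \cite{Ueing}, this is treated by solving the convex \emph{reverse problem}
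\begin{equation}\label{eq:rev}
\begin{array}{rl}
\mathop{\rm maximize}\limits_{x} & c^Tx\\
\text{subject to} & g_i(x)\ge 0,\quad i\in i_A\\
& Cx=d
\end{array}
\end{equation}
for each set $i_A$ of $n-n_C$ indices. The size of an approximation is therefore measured by $n_g$ and by the number $E=\binom{n_g}{n-n_C}$ of candidate active sets.

\begin{definition}[Outer $\epsilon$-approximation]\label{def:app}
Problem (\ref{eq:rcp}), with $x=(y,z)$, is an \emph{$\epsilon$-approximation} of (\ref{eq:nlp}) if its feasible domain $\X$ is compact and
\begin{enumerate}[(a)]
\item for each $y\in\Y$ there is an $x=(y,z)\in\X$ with $c^Tx\le f(y)$;
\item each $x=(y,z)\in\X$ satisfies $y\in[0,1]^{n_y}$, $f(y)\le c^Tx+\epsilon$, and $F_i(y)\le\epsilon$ for all $i$.
\end{enumerate}
\end{definition}

A global solution $x^*=(y^*_{app},z^*)$ of an $\epsilon$-approximation obeys
\begin{equation}\label{eq:guar}
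c^Tx^*\le f(y^*),\qquad f(y^*_{app})\le f(y^*)+\epsilon,\qquad F_i(y^*_{app})\le\epsilon\quad\forall i.
\end{equation}

The main theorem of Bunin \cite[Theorem 1]{Bunin} gives arbitrarily accurate outer approximations of factorable problems with Lipschitz factors.\footnote{Part (ii) of that theorem is printed as $f(y^*_{app})\le f(y^*)$, but its proof gives $c^Tx^*\le f(y^*)$. The printed inequality fails for the first row of Table 4 in \cite{Bunin}.} Each factor is replaced by the maximum of about $1/\epsilon$ concave parabolas \cite{BuninPW}, so that $E$ is a power of $1/\epsilon$ whose exponent grows with the number of factors. Enumeration is guaranteed to succeed if the RCP problem is \emph{regular}, meaning that $x^*$ uniquely solves (\ref{eq:rev}) for a set of $n-n_C$ constraints active at $x^*$. Regularity is not established for these approximations in general. More recently, G\"o\ss, Burlacu, and Martin \cite{GBM} have relaxed multivariate Lipschitz functions by paraboloids, of which their existence theorem uses on the order of $\epsilon^{-n_y}$.

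Formulations of logarithmic size are familiar in neighboring settings: for the second-order cone \cite{BTN}, for quadratic functions \cite{BHH}, and for disjunctions, where $\lceil\log_2N\rceil$ binary variables encode $N$ alternatives \cite{VN} and are needed in general \cite{LVZ}. A binary vector can be described by two bounds per entry and one concave constraint \cite{Rag}, so that $N$ alternatives cost about $2\log_2N$ RCP constraints by this route. In the other direction, the convex hull of a compact RCP domain is a polytope \cite{HJ}, and the complement of $m$ convex sets has at most $2^m$ components (Kovalev \cite{Kov}; see also \cite{KP}). These results do not determine the least size of an RCP approximation, and the author knows of no earlier work that does.

The question is answered here under either of the following assumptions, imposed on every $F\in\{f,F_1,\dots,F_q\}$ and all $y,y'\in[0,1]^{n_y}$:
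\begin{enumerate}
\item[S1.] ($r=1$) $|F(y')-F(y)|\le\kappa\|y'-y\|_\infty$.
\item[S2.] ($r=2$) $F$ is differentiable and $|F(y')-F(y)-\nabla F(y)^T(y'-y)|\le\kappa\|y'-y\|_\infty^2$.
\end{enumerate}
Assumption S1 covers the problems of \cite{Bunin}. The principal result is as follows:
\begin{quote}
\emph{Fix $n_y$, $q$, and $r$. As $\epsilon\to0$, the number of concave constraints that is necessary and sufficient to $\epsilon$-approximate every problem of the class is
\[
\frac{n_y}{r}\log_2\frac{\kappa}{\epsilon}+\Theta\Big(\log\log\frac{\kappa}{\epsilon}\Big).
\]}
\end{quote}

The upper bound is proven in Section 2, with approximations that are regular. It rests on a set defined by $m$ concave constraints whose convex hull has $2^m/m^{O(1)}$ vertices. By comparison, a polytope with $m$ facets has only $O(\varphi^m)$ vertices, where $\varphi=(1+\sqrt5)/2$. Section 3 shows that enumeration with a tie-breaking rule solves every RCP problem with a compact domain. This yields the lower bounds of Section 4, where it is also shown that the base $2$ becomes $\varphi$ if only one constraint may be nonlinear. Two examples are given in Section 5, and Section 6 concludes.

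The following conventions are used:
\begin{itemize}
\item $\log$ is to the base 2, and $\nu(N)=\log N+6\log\log(2N)+35$.
\item An \emph{RCP set} is the feasible domain of a problem (\ref{eq:rcp}). Its \emph{size} is $n_g$, which includes all linear inequalities and variable bounds.
\item $\#$ denotes cardinality, and $\mathcal{G}_L=\{0,1/L,\dots,1\}^{n_y}$.
\end{itemize}

\section{An RCP Approximation of Logarithmic Size}

The construction has two steps. An RCP set that selects one of $N$ alternatives is built first. It is then used to select a cell of a grid, on which the NLP problem is replaced by a linear model.

\subsection{Selecting One of $N$ Alternatives}

In the next lemma, the variables are the coefficients of a polynomial. Each nonlinear constraint asks that a single monomial be dominant at two consecutive evaluation points. Dominance by one monomial is a standard idea in the theory of Newton polygons and amoebas (compare the lopsidedness of \cite{Pur}). Two further linear inequalities then retain a family of dominance patterns that lie in convex position.

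\begin{lemma}[Selector]\label{lem:sel}
For every $N\ge1$ there are a compact RCP set $\Z$ of size at most $\nu(N)$ and affine functions $s_1,\dots,s_N$ such that
\begin{enumerate}[(i)]
\item $\min_{\Z}s_j=0$ for every $j$;
\item if $\lambda\in\Z$ and $s_j(\lambda)=0$, then $s_{j'}(\lambda)\ge1$ for all $j'\ne j$.
\end{enumerate}
\end{lemma}

\begin{proof}
The integer $k\ge1$ will be chosen at the end. Put
\[
B=k^3+1,\qquad K=2(k+1),\qquad Q=K^{k+2},\qquad \beta_l=B+k+1-l\quad(l=1,\dots,k),
\]
and let $a_0=0$ and $a_l=\beta_1+\dots+\beta_l$.

\emph{Step 1: an antichain.} For $\sigma\in\{0,\dots,k\}^k$ and $l=0,\dots,k$, define
\[
M_l(\sigma)=\sum_{h\le l}\beta_h\sigma_h=BS_l(\sigma)+T_l(\sigma),\qquad
S_l=\sum_{h\le l}\sigma_h,\qquad T_l=\sum_{h\le l}(k+1-h)\sigma_h .
\]
Since $0\le T_l\le k^3<B$, the numbers $S_l$ and $T_l$ are the quotient and remainder of $M_l$ on division by $B$. Also, $T_k=\sum_lS_l$. It is claimed that
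\begin{equation}\label{eq:anti}
M_k(\tau)=M_k(\sigma),\ \tau\ne\sigma\quad\Longrightarrow\quad M_l(\tau)\ge M_l(\sigma)+1\ \text{ for some } l.
\end{equation}
Otherwise $S_l(\tau)\le S_l(\sigma)$ for all $l$. As $T_k(\tau)=T_k(\sigma)$, all of these are equalities, which forces $\tau=\sigma$.

There are $\binom{2k}{k}\ge4^k/(2k)$ nondecreasing sequences $\sigma$, and $M_k$ takes at most $(k^2+1)(k^3+1)\le4k^5$ values. Hence, for some integer $\mu$, the set $\mathcal S$ of nondecreasing sequences with $M_k(\sigma)=\mu$ has
\begin{equation}\label{eq:count}
\#\mathcal S\ge 4^k/(8k^6).
\end{equation}

\emph{Step 2: the set.} For $\lambda=(\lambda_0,\dots,\lambda_k)$, consider the linear forms $P_l(\lambda)=\sum_{i=0}^k\lambda_iQ^{ia_l}$. Let $\Z$ be defined by
\begin{align}
&\lambda\ge0,\qquad P_0(\lambda)=1,\qquad K^{-1}Q^\mu\le P_k(\lambda)\le KQ^\mu,\label{eq:lin}\\
&\min_{i=0,\dots,k}\Big[Q^{-ia_{l-1}}P_{l-1}(\lambda)+Q^{-ia_l}P_l(\lambda)-K\lambda_i\Big]\le0,\qquad l=1,\dots,k.\label{eq:dom}
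\end{align}
A minimum of affine functions is concave, and $P_0=\sum_i\lambda_i$. Thus $\Z$ is a compact RCP set of size $2k+3$.

Call $\tau\in\{0,\dots,k\}^k$ a \emph{label} of $\lambda\in\Z$ if, for every $l$, the bracket in (\ref{eq:dom}) is nonpositive at $i=\tau_l$. Every point of $\Z$ has a label. For $i=\tau_l$, both $Q^{-ia_{l-1}}P_{l-1}$ and $Q^{-ia_l}P_l$ are positive and lie in $[\lambda_i,K\lambda_i]$. So $P_l/P_{l-1}$ is within a factor $K$ of $Q^{\beta_l\tau_l}$, and multiplying these ratios gives
\begin{equation}\label{eq:label}
K^{-k}Q^{M_l(\tau)}\le P_l(\lambda)\le K^kQ^{M_l(\tau)},\qquad l=0,\dots,k.
\end{equation}
Comparison with (\ref{eq:lin}) yields $Q^{|M_k(\tau)-\mu|}\le K^{k+1}<Q$. Every label therefore has $M_k(\tau)=\mu$.

\emph{Step 3: a point for each $\sigma\in\mathcal S$.} Set
\[
\tilde\lambda_i=\min_{h=0,\dots,k}Q^{M_h(\sigma)-ia_h},\qquad i=0,\dots,k.
\]
Every term of $P_h(\tilde\lambda)$ is then at most $Q^{M_h(\sigma)}$. Fix $l\in\{1,\dots,k\}$ and take $i=\sigma_l$. From $h-1$ to $h$, the exponent $M_h(\sigma)-ia_h$ changes by $\beta_h(\sigma_h-\sigma_l)$. This change is nonpositive for $h<l$, zero for $h=l$, and nonnegative for $h>l$. The minimum is thus attained at both $h=l-1$ and $h=l$. For these two values of $h$,
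\[
\tilde\lambda_iQ^{ia_h}=Q^{M_h(\sigma)}\le P_h(\tilde\lambda)\le(k+1)Q^{M_h(\sigma)}=(k+1)\tilde\lambda_iQ^{ia_h}.
\]
It follows that $\tilde\lambda$ satisfies the homogeneous constraints (\ref{eq:dom}), and that $Q^{-M_h(\sigma)}P_h(\tilde\lambda)\in[1,k+1]$ for all $h=0,\dots,k$. The point $\lambda^\sigma=\tilde\lambda/P_0(\tilde\lambda)$ consequently satisfies
\begin{equation}\label{eq:point}
(k+1)^{-1}\le Q^{-M_h(\sigma)}P_h(\lambda^\sigma)\le k+1,\qquad h=0,\dots,k,
\end{equation}
and belongs to $\Z$.

\emph{Step 4: the affine functions.} For $\sigma\in\mathcal S$, let
\[
\Lambda_\sigma=\sum_{l=1}^kQ^{-M_l(\sigma)}P_l,\qquad s_\sigma=\Lambda_\sigma-\min_{\Z}\Lambda_\sigma .
\]
Property (i) is immediate. By (\ref{eq:point}), $\min_\Z\Lambda_\sigma\le k(k+1)\le K^2-1$. If $\lambda\in\Z$ has a label different from $\sigma$, then (\ref{eq:anti}) and (\ref{eq:label}) give $\Lambda_\sigma(\lambda)\ge QK^{-k}=K^2$, so that $s_\sigma(\lambda)\ge1$. A zero of $s_\sigma$ in $\Z$ must therefore have the label $\sigma$. By the same inequality, $s_{\sigma'}\ge1$ at that point for every other $\sigma'\in\mathcal S$. This is (ii).

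\emph{Step 5: the choice of $k$.} Let $\ell=\log(2N)$ and $k=\lfloor\frac12\log N+3\log\ell\rfloor+16$. Then $2k+3\le\nu(N)$. From $\log\ell\le2(\ell-1)$ one has $k\le16\ell$, and hence $4^k\ge2^{30}N\ell^6\ge 8Nk^6$. By (\ref{eq:count}), at least $N$ functions $s_\sigma$ are available.
\end{proof}

The usual big-$M$ device turns the selector into an exact formulation of a disjunction.

\begin{lemma}[Unions of polyhedra]\label{lem:union}
Let $\D\subset\R^e$ be a compact box, and let $R_j=\{w:\ell_{ji}(w)\le0,\ i=1,\dots,\rho\}$ for $j=1,\dots,N$, with every $\ell_{ji}$ affine. Then $\D\cap\bigcup_jR_j$ is the projection of a compact RCP set of size at most $\nu(N)+2e+\rho+1$.
\end{lemma}

\begin{proof}
Take $M>\max_{i,j}\max_{\D}|\ell_{ji}|$ and impose
\[
w\in\D,\qquad\lambda\in\Z,\qquad\min_js_j(\lambda)\le0,\qquad
\min_j\big[\ell_{ji}(w)+Ms_j(\lambda)\big]\le0\quad(i=1,\dots,\rho).
\]
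By Lemma \ref{lem:sel}, the second and third conditions force exactly one $s_j(\lambda)$ to vanish, and each $j$ can occur. The brackets belonging to the other indices are then positive, so the last $\rho$ constraints say exactly that $w\in R_j$.
\end{proof}

\subsection{The Approximation Theorem}

The proof of the main theorem follows its two assertions:
\begin{enumerate}[(i)]
\item The problem is linearized on each grid cell that meets $\Y$, with some slack, and the cells are joined by Lemma \ref{lem:union}.
\item The slack is spent on smoothing the constraints and on a generic perturbation, which makes the problem regular without changing its size.
\end{enumerate}

\begin{theorem}[Logarithmic RCP approximation]\label{thm:main}
Let S1 or S2 hold, let $0<\epsilon\le\kappa$, and put $L=\lceil(4\kappa/\epsilon)^{1/r}\rceil$. Divide $[0,1]^{n_y}$ into closed cubes of side $1/L$, and let $N\le L^{n_y}$ of them meet $\Y$. Then (\ref{eq:nlp}) has an $\epsilon$-approximation such that
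\begin{enumerate}[(i)]
\item with $\gamma=4n_y+39+(r-1)q$,
\[
n_g\le\log N+6\log\log(2N)+\gamma,\qquad E\le2^{\gamma}N\log^6(2N);
\]
\item all $g_i$ are real-analytic, the linear independence constraint qualification (LICQ) holds throughout $\X$, the global minimum is unique, and the problem is regular.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $\delta=\epsilon/4$. Denote the cubes that meet $\Y$ by $Y_1,\dots,Y_N$, and pick $y^j\in Y_j\cap\Y$. For $F\in\{f,F_1,\dots,F_q\}$, let $F^j$ be the constant $F(y^j)$ if $r=1$, and the linearization of $F$ at $y^j$ if $r=2$. In both cases $|F-F^j|\le\delta$ on $Y_j$. Define
\[
R_j=\{(y,t):\ y\in Y_j,\ \ t\ge f^j(y)-2\delta,\ \ F^j_i(y)\le\delta\ \ \forall i\}.
\]
For $r=1$, the last $q$ inequalities hold identically and are omitted. Apply Lemma \ref{lem:union} with $\D=[0,1]^{n_y}\times[\min f-\delta,\max f]$, $e=n_y+1$, and $\rho=2n_y+1+(r-1)q$. The result is a compact RCP set $\X_0$ in the variables $x=(y,t,\lambda)$ that has the stated size. The bound on $E$ follows from $E\le2^{n_g}$.

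If $y\in\Y\cap Y_j$, then $(y,f(y)-\delta)\in\D\cap R_j$, so this pair lifts to $\X_0$. Conversely, every point of $\X_0$ has $F_i(y)\le2\delta$ and $f(y)\le t+3\delta$. With the cost $t$, Definition \ref{def:app}(a) thus holds with a margin of $\delta$, and on $\X_0$ one has
\begin{equation}\label{eq:strict}
f(y)<t+\epsilon,\qquad F_i(y)<\epsilon\quad\forall i.
\end{equation}

(ii) Keep the bounds $(y,t)\in\D$ and the equality $\sum_i\lambda_i=1$. Each remaining constraint function $g_i$ is a minimum of finitely many affine functions $\ell_j$. Let $\X_\eta$ be obtained by relaxing these constraints to $g_i\le2\eta$. The sets $\X_\eta$ are compact and decrease to $\X_0$ as $\eta\downarrow0$. Hence (\ref{eq:strict}) holds on $\X_\eta$ for some $\eta>0$.

For large $\alpha$, the analytic concave function $\hat g_i=-\alpha^{-1}\ln\sum_j\exp(-\alpha\ell_j)$ satisfies $g_i-\eta\le\hat g_i\le g_i$. Replace $g_i\le0$ by $\hat g_i-\eta_i\le0$, with $\eta_i\in(0,\eta)$. The new feasible domain obeys $\X_0\subseteq\X\subseteq\X_\eta$.

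By Sard's theorem, the $\eta_i$ can be chosen so that the following holds for every face $\D'$ of $\D$, including $\D$ itself, and every index set $I$: the vector $(\eta_i)_{i\in I}$ is a regular value of $(\hat g_i)_{i\in I}$ restricted to ${\rm aff}(\D')\times\{\lambda:\sum_i\lambda_i=1\}$. This gives LICQ at every point of $\X$.

The support function of $\X$ is differentiable almost everywhere, so almost every linear cost has a unique minimizer on $\X$. Choose such a cost $c^Tx$ close enough to $t$ that $|c^Tx-t|\le\delta$ and $f(y)\le c^Tx+\epsilon$ on $\X$. This is possible by (\ref{eq:strict}) and compactness, and Definition \ref{def:app} is then satisfied. Finally, an RCP problem with continuously differentiable constraints is regular if its global minimum is a strict local minimum at which LICQ holds \cite[Theorem 2]{Bunin}.
\end{proof}

Under S1, the size does not depend on the number of constraints of (\ref{eq:nlp}). It also adapts to $\Y$: if $\Y$ has box dimension $d_{\Y}$, then $\log N=(d_{\Y}/r+o(1))\log(1/\epsilon)$.

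\subsection{A Construction for Factorable Problems}

Theorem \ref{thm:main} samples the problem in up to $L^{n_y}$ cells. For factorable problems, the same leading term is reached from univariate samples alone. Concavity is obtained by subtracting a large quadratic, a standard device also used in \cite{BuninPW}.

\begin{corollary}[Factorable problems]\label{cor:fact}
Let (\ref{eq:nlp}) be factorable and satisfy S1, and put $L=\lceil\kappa/\epsilon\rceil$. An $\epsilon$-approximation with $n_g\le n_y(\nu(L+1)+13)+3$ can be constructed from the values of the factors at $0,1/L,\dots,1$.
\end{corollary}

\begin{proof}
For each $j=1,\dots,n_y$, use Lemma \ref{lem:union} with $e=2$ and $\rho=4$ to impose $(w_j,v_j)\in\{(i/L,i^2/L^2):i=0,\dots,L\}$. Add $0\le y_j\le1$ and $|y_j-w_j|\le1/(2L)$. This takes at most $\nu(L+1)+13$ constraints per coordinate.

Replace each factor by a $C^2$ function that interpolates it at the points $i/L$ and is constant on each side of $[0,1]$. The resulting functions $\tilde f,\tilde F_i$ agree with $f,F_i$ on $\mathcal G_L$, and they are bounded together with their first two derivatives. Let $\delta=\kappa/(2L)$ and $H=\sum_i\max(0,\tilde F_i-\delta)^2$. Both $\tilde f$ and $H$ have Lipschitz gradients on $\R^{n_y}$. For large $M$, the three constraints
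\[
H(w)+M\sum_j(v_j-w_j^2)\le0,\qquad \tilde f(w)-\delta-t+M\sum_j(v_j-w_j^2)\le0,\qquad t\le\bar t
\]
are therefore concave; here $\bar t$ is any upper bound on $f$. The cost is $t$.

Since $v_j=w_j^2$, the first two constraints reduce to $F_i(w)\le\delta$ for all $i$ and $t\ge f(w)-\delta$. For $y\in\Y$, they hold with $w$ a nearest grid point and $t=f(y)$. Conversely, they imply $F_i(y)\le2\delta\le\epsilon$ and $f(y)\le t+\epsilon$.
\end{proof}

\section{Enumeration Without RCP Regularity}

A lower bound must apply to all approximations, including degenerate and nonsmooth ones, so a structural result free of regularity assumptions is needed. It is known that some optimal solution has $n-n_C$ active constraints \cite{HJ,Chen}, but the corresponding reverse problem may have other solutions. The lexicographic rule of linear programming \cite{DOW}, combined with the linearization argument of \cite{HJ,Bunin}, removes this ambiguity.

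Write $x\prec_c x'$ if $(c^Tx,x_1,\dots,x_n)$ is lexicographically smaller than $(c^Tx',x_1',\dots,x_n')$.

\begin{theorem}[Lexicographic enumeration]\label{thm:lex}
Let $x^*$ be the $\prec_c$-least point of $\X$ in some neighborhood of $x^*$. Then there is a set $i_A$ of $n-n_C$ constraints active at $x^*$ such that $x^*$ is the $\prec_c$-greatest feasible point of (\ref{eq:rev}).
\end{theorem}

\begin{proof}
Let $I$ index the active constraints, let $b_i$ be a supergradient of $g_i$ at $x^*$, and put
\[
\mathcal K=\{v\in\ker C:\ b_i^Tv\le0\ \ \forall i\in I\}.
\]
For $v\in\mathcal K$ and small $\theta>0$, the point $x^*+\theta v$ is feasible: the active constraints hold by concavity and the others by continuity. Hence $0\prec_cv$ for every nonzero $v\in\mathcal K$. In particular, $\mathcal K$ contains no line, and the $b_i$ span the dual space of $\ker C$.

Let $c_\eta=c+(\eta,\eta^2,\dots,\eta^n)^T$. As $\mathcal K$ is finitely generated, $c_\eta^Tv\ge0$ on $\mathcal K$ for all small $\eta>0$. By the theorems of Farkas and Carath\'eodory, $-c_\eta$ agrees on $\ker C$ with a nonnegative combination of some $b_i$ that are linearly independent there. Extend these to a basis, indexed by $i_A\subseteq I$. One and the same $i_A$ occurs along a sequence $\eta\downarrow0$.

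The point $x^*$ is feasible for (\ref{eq:rev}). If $x$ is also feasible, then $0\le g_i(x)\le b_i^T(x-x^*)$ for $i\in i_A$. So $c_\eta^T(x-x^*)\le0$ along the sequence, which means that $x=x^*$ or $x\prec_cx^*$.
\end{proof}

Every RCP problem with a nonempty compact domain can thus be solved by enumeration. For each $i_A$, one computes the $\prec_c$-greatest point of (\ref{eq:rev}), if it exists, by solving at most $n+1$ convex problems. The best of these points that lies in $\X$ is a global minimum. Neither differentiability, LICQ, nor strict optimality is required.

\section{The Least Size of an RCP Approximation}

\subsection{General Concave Constraints}

The bounds of Theorem \ref{thm:main} are matched already by separable costs over a box. Throughout this section,
\[
0<\epsilon<\frac{\kappa}{4n_y},\qquad \Gamma=\Big(\frac{\kappa}{4n_y\epsilon}\Big)^{n_y/r}.
\]

\begin{theorem}[Lower bound]\label{thm:low}
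For $r=1$ and for $r=2$, there is a problem (\ref{eq:nlp}) of the class, with $q=0$ and separable $f$, whose $\epsilon$-approximations all satisfy
\[
E\ge\Gamma,\qquad n_g\ge\log\Gamma+\tfrac12\log\log\Gamma .
\]
For $r=2$, one may take $f(y)=(\kappa/n_y)\|y\|_2^2$.
\end{theorem}

\begin{proof}
Let $L\ge1$ be the largest integer strictly below $\Gamma^{1/n_y}$, so that $\#\mathcal G_L\ge\Gamma$. A different index set will be assigned to each $u\in\mathcal G_L$.

For $r=1$, take $f(y)=(\kappa/n_y)\sum_j\dist(y_j,\mathbb Z/L)$. By Definition \ref{def:app}(b), a point of $\X$ with $c^Tx\le0$ has $\|y-u\|_\infty\le n_y\epsilon/\kappa<1/(4L)$ for exactly one $u\in\mathcal G_L$. This splits $\X\cap\{c^Tx\le0\}$ into disjoint compact pieces $\X^u$, all nonempty by Definition \ref{def:app}(a). Let $x^u$ be the $\prec_c$-least point of $\X^u$. A nearby point of $\X$ either lies in $\X^u$ or has positive cost, so Theorem \ref{thm:lex} applies to $x^u$. A reverse problem has at most one greatest point, and hence the index sets are distinct.

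For $r=2$, take the stated $f$ and consider the costs $c_u^Tx=c^Tx-(2\kappa/n_y)u^Ty$. Definition \ref{def:app} gives
\[
\min_\X c_u^Tx\le-\frac{\kappa}{n_y}\|u\|_2^2,\qquad
c_u^Tx\ge\frac{\kappa}{n_y}\big(\|y-u\|_2^2-\|u\|_2^2\big)-\epsilon\quad\forall x\in\X.
\]
The $\prec_{c_u}$-least point $x^u$ of $\X$ therefore has $\|y-u\|_2\le\sqrt{n_y\epsilon/\kappa}<1/(2L)$, so these points are distinct. Apply Theorem \ref{thm:lex} to each with its own cost. Suppose that $u\ne u'$ receive the same index set. Then $x^{u'}$ is feasible for the reverse problem of $x^u$, so $x^{u'}\prec_{c_u}x^u$. This contradicts the choice of $x^u$.

In both cases $E\ge\Gamma$. Since $E\le2^{n_g}/\sqrt{n_g}$, one obtains first $n_g\ge\log\Gamma$ and then the stated bound.
\end{proof}

\begin{corollary}[Optimal size]
Fix $n_y$, $q$, and $r$, and let $\epsilon\to0$. In the worst case over the class, the least $n_g$ of an $\epsilon$-approximation is $(n_y/r)\log(\kappa/\epsilon)+\Theta(\log\log(\kappa/\epsilon))$. The least $E$ is $\Omega((\kappa/\epsilon)^{n_y/r})$ and $O((\kappa/\epsilon)^{n_y/r}\log^6(\kappa/\epsilon))$.
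\end{corollary}

\begin{proof}
Combine Theorems \ref{thm:main} and \ref{thm:low}, taking $F_i\equiv0$ in the latter if $q>0$.
\end{proof}

\subsection{A Single Nonlinear Constraint}

Linear programs with one additional reverse-convex constraint form a classical subclass of RCP \cite{HJ2}, and binary encodings belong to it. Its optimal size under S1 is now determined. The upper bound uses the dual of a cyclic polytope with Fibonacci nodes, followed by the doubling argument of Babai and Erd\H{o}s \cite{BE}.

\begin{lemma}[Polytopes with prescribed vertex values]\label{lem:fib}
For every $L\ge3$, there are a polytope defined by $\log_\varphi L+O(\log\log L)$ inequalities and a linear function whose values at the vertices include $0,1,\dots,L$.
\end{lemma}

\begin{proof}
Let $u_1=1$, $u_2=2$, and $u_{i+2}=u_{i+1}+u_i$. Take the least $m\ge3$ with $U=u_{m+2}>L$, so that $m=\log_\varphi L+O(1)$. There are $u_m-1\ge U/6$ nonempty sets $I\subseteq\{1,\dots,m-1\}$ without consecutive elements. By Zeckendorf's theorem, their sums $\sum_{i\in I}u_{i+2}$ are distinct integers in $[0,U)$. At least $U/(6m)$ of the sets have a common cardinality $k$. Let $A$ be the set of their sums.

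Let $\Pi$ consist of the monic polynomials $p(\xi)$ of degree $2k$ with $p(u_i)\ge0$ for $i=1,\dots,m$ and $\sum_ip(u_i)\le M$, where $M$ is large. It is a polytope because $2k\le m$. For $\#I=k$, the polynomial $\prod_{i\in I}(\xi-u_i)(\xi-u_{i+1})$ lies in $\Pi$ and vanishes at $2k$ nodes, so it is a vertex. Its coefficient of $\xi^{2k-1}$ is $-\sum_{i\in I}u_{i+2}$. A linear function $\omega$ thus takes all the values in $A$ at vertices of $\Pi$.

If a set $A'$ misses a fraction $\theta$ of the residues modulo $U$, then $A'\cup(A'+b)$ misses a fraction $\theta^2$ on average over $b$. Start from $A$ and take the best shift $h$ times, where $h=O(\log m)$ is the least integer with $2^h>6m\ln U$. This gives integers $b_1,\dots,b_h\in[0,U)$ such that $A+\{0,b_1\}+\dots+\{0,b_h\}$ meets every residue class. The elements of this set lie in $[0,(h+1)U)$. Hence the function $\omega+\sum_ib_iv_i-U\sum_iv_i'$ takes all the values $0,\dots,U-1$ at vertices of $\Pi\times[0,1]^h\times[0,1]^h$, which is defined by $m+1+4h$ inequalities.
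\end{proof}

\begin{theorem}[Optimal size with one nonlinear constraint]\label{thm:gold}
Let S1 hold, and admit only approximations in which all but one of the $g_i$ are affine.
\begin{enumerate}[(i)]
\item Every problem has an $\epsilon$-approximation with $n_g\le n_y\log_\varphi(\kappa/\epsilon)+O(n_y\log\log(\kappa/\epsilon))$.
\item For the problem of Theorem \ref{thm:low} with $r=1$, every $\epsilon$-approximation has $n_g\ge\log_\varphi\Gamma-3$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $L=\lceil3\kappa/\epsilon\rceil$ and $\delta=\kappa/L$. Taking the product of $n_y$ polytopes from Lemma \ref{lem:fib} gives a polytope $\mathcal P$ and a linear map $w$ whose vertex values include $\mathcal G_L$. Let $w^1,\dots,w^N$ be the grid points within $1/L$ of $\Y$ in the maximum norm. For each $j$, choose a vertex mapped to $w^j$ and an affine function $s_j$ that is nonnegative on $\mathcal P$ and vanishes there only at that vertex. Minimize $t$ subject to
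\[
z\in\mathcal P,\quad y\in[0,1]^{n_y},\quad\|y-w(z)\|_\infty\le1/L,\quad t\in[\min f,\max f],
\]
\[
\min_j\big[Ms_j(z)+f(w^j)-\delta-t\big]\le0 .
\]
A point $y\in\Y$ lifts with $t=f(y)$ and the vertex of a nearest grid point. Conversely, a feasible point has an index $j$ with $t\ge f(w^j)-\delta$ and $s_j(z)\le(\kappa+\delta)/M$. For large $M$, the latter implies $\|w(z)-w^j\|_\infty\le1/L$. Then $y$ is within $2/L$ of $w^j$ and within $3/L$ of $\Y$. So $f(y)\le t+3\delta$ and $F_i(y)\le3\delta$, where $3\delta\le\epsilon$.

(ii) Let $g$ be the exceptional constraint function. The other constraints and $c^Tx\le0$ define a polyhedron $R$ with $n_g$ inequalities. Take a point $x$ in one of the pieces $\X^u$ from the proof of Theorem \ref{thm:low}, and an affine function $\ell\ge g$ with $\ell(x)=g(x)$. The convex set $R\cap\{\ell\le0\}$ contains $x$ and lies in $\X\cap\{c^Tx\le0\}$. It therefore lies in $\X^u$ and is compact. The minimizers of $\ell$ on it form a bounded face of $R$, so $\X^u$ contains a vertex of $R$. Thus $R$ has at least $\Gamma$ vertices.

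One more inequality truncates $R$ to a polytope without losing a vertex. By the upper bound theorem \cite{McM}, a polytope of dimension $e$ with at most $m$ facets has at most
\[
\binom{m-\lceil e/2\rceil}{\lfloor e/2\rfloor}+\binom{m-\lfloor e/2\rfloor-1}{\lceil e/2\rceil-1}
\]
vertices. Each term is at most the Fibonacci number $\sum_j\binom{m-j}{j}\le\varphi^m$. Hence $\Gamma\le2\varphi^{n_g+1}\le\varphi^{n_g+3}$.
\end{proof}

The restriction to one nonlinear constraint thus costs exactly the factor $\log_\varphi2\approx1.44$ in the leading term.

\section{Illustrative Examples}

\noindent\emph{Example 1 (A smooth factorable problem)}

\smallskip
Example 1 of \cite{Bunin} minimizes $(\sin y_1)(-y_1+0.3y_2)$ over a box. The approximation given there has $n-n_C=4$ and, when built from parabolas as in that paper, on the order of $1/\epsilon$ constraints. Before fathoming, $E$ is therefore of order $\epsilon^{-4}$. Theorem \ref{thm:main} with $n_y=r=2$ gives $n_g\le\log(1/\epsilon)+O(\log\log(1/\epsilon))$ and $E=O(\epsilon^{-1}\log^6(1/\epsilon))$.

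\medskip
\noindent\emph{Example 2 (A Lipschitz problem that is hard at every precision)}

\smallskip
The Lipschitz instance of Theorem \ref{thm:low} depends on $\epsilon$, but the leading term is also attained by a fixed factorable problem. Let $W=\{0\}\cup\{1/\log i:i=2,3,\dots\}$, $f=0$, and $F_j(y)=\dist(y_j,W)$ for $j=1,\dots,n_y$. The $i^{\rm th}$ gap of $W$ has length of order $1/(i\log^2i)$, so $\Omega(\epsilon^{-1}\log^{-2}(1/\epsilon))$ gaps are longer than $2\epsilon$. These gaps split the domain of any $\epsilon$-approximation into $\Omega(\epsilon^{-n_y}\log^{-2n_y}(1/\epsilon))$ disjoint nonempty compact pieces. Applying Theorem \ref{thm:lex} to each piece gives $n_g\ge n_y\log(1/\epsilon)-O(\log\log(1/\epsilon))$ for fixed $n_y$.

\section{Concluding Remarks}

The RCP approximation theorem has been extended from factorable to arbitrary Lipschitz problems, with the explicit guarantees (\ref{eq:guar}) and with regularity built in. The number of constraints falls from a power of $1/\epsilon$ to a logarithm whose constant is optimal.

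These results count constraints and active sets, and do not promise a faster solver. A single constraint may have up to $N$ affine pieces, and the coefficients in Lemma \ref{lem:sel} differ greatly in magnitude. No numerical tests have been made. It remains open whether the base $2$ can be reached with concave quadratic constraints alone, and what the exact coefficient of the $\log\log$ term is. The bounds above place that coefficient between $1/2$ and $6$.

\end{document}
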